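# Exact Isotonic Regression by Pooling on Every Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling algorithms solve order restricted estimation problems with one primitive: minimize the sum of the losses in a block. Yu and Xing showed that pooling a minimum violator is exact for convex losses on a rooted tree, and left general directed acyclic graphs open. We extend their theorem to every partial order on $p$ elements and to losses whose partial sums are quasiconvex. The algorithm needs $O(p^2\log^4p)$ block minimizations in expectation, or $O(p^2\log^5p)$ deterministically, however many constraints there are. It only compares block minimizers, so it also computes the max–min estimator of an arbitrary Cauchy mean, for which the classical algorithm is exponential. A converse theorem shows that irrevocable pooling based on the unconstrained minimizer is possible exactly on series–parallel orders.

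## 1. Introduction

How should one estimate the risk of toxicity when several drugs are given together? It is reasonable to require that the risk not decrease when any dose goes up. Maximizing the likelihood under this requirement is an isotonic regression problem [1], and the order involved is neither a chain nor a tree.

On a chain, the standard method is the pool-adjacent-violators (PAV) algorithm [2]. It asks very little of the model: we need only be able to fit one constant to a block of observations. Yu and Xing [3] proved that the same primitive suffices for convex losses on a rooted tree. Their generalized algorithm (GPAV) repeatedly pools a minimum violator with its predecessor and takes $O(p^2)$ time. They left directed acyclic graphs (DAGs) for future work.

The methods available for DAGs are of three kinds. The minimum lower sets algorithm [1, 4] is exact and uses only block fits, but it may examine exponentially many blocks. Greedy pooling [5] is fast but inexact. Finally, there are polynomial algorithms based on minimum cuts [6–8], on interior point methods [9], and, for approximate solution of nonconvex problems, on discretization [10]. These need numerical values or derivatives of the losses, which block fits do not supply.

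We give an exact pooling algorithm for all DAGs that uses a nearly quadratic number of block fits and no other access to the losses (Theorem 1). We know of no earlier polynomial bound stated for this model. In §3 we present the algorithm, prove it correct, and determine when poolings can be made irrevocable. In §4 we give a rule for choosing the predecessor that lowers the number of poolings from cubic to nearly quadratic. In §5 we implement each pooling in polylogarithmic amortized time.

Our gain lies in the generality of the orders and losses and in the number of block fits. We do not claim a speed record for losses that flow algorithms already handle.

## 2. Problem definition

Consider a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with $m$ arcs, and let $\preceq$ be the induced order. If $(i,j)$ is an arc, we call $i$ a *predecessor* of $j$. The problem is

$$\min_{\mathbf x\in\mathcal K}\ \sum_{i=1}^p g_i(x_i),\qquad \mathcal K=\{\mathbf x\in\mathbb R^p: x_i\le x_j\text{ for every arc }(i,j)\}.\tag{1}$$

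A subset of $X\subseteq V$ is a *lower subset of $X$* if it contains every predecessor in $X$ of each of its members. *Upper subsets* of $X$ are the complements in $X$ of lower subsets. For nonempty $B\subseteq V$ write $g_B=\sum_{i\in B}g_i$.

**Assumption 1.** Each $g_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, is finite somewhere, and has bounded sublevel sets. Each $g_B$ is quasiconvex.

Closed proper convex losses qualify once they are restricted to a compact interval containing the coordinates of a solution.

The *block fit* $\mu(B)$ is the smallest minimizer of $g_B$. If $g_B\equiv\infty$, we instead set $\mu(B)=\alpha(B)$, where $\alpha(B):=\max_{i\in B}\inf\operatorname{dom}g_i$. This number is then finite, since the domains are intervals with empty intersection. In both cases $\mu(B)\ge\alpha(B)$, and $g_B$ is nonincreasing to the left of $\mu(B)$ and nondecreasing to its right.

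**Definition 1** ([4]). A real function $\mu$ on the nonempty subsets of $V$ is a *Cauchy mean* if, for all disjoint nonempty $A,B$,

$$\min\{\mu(A),\mu(B)\}\le\mu(A\cup B)\le\max\{\mu(A),\mu(B)\}.\tag{2}$$

**Lemma 1.** *Under Assumption 1, the block fit is a Cauchy mean.*

*Proof.* Let $\mu(A)\le\mu(B)$ and $c=\mu(A\cup B)$. Suppose first that $g_{A\cup B}(c)<\infty$. If $c<\mu(A)$, moving from $c$ to $\mu(A)$ decreases $g_A$ strictly and does not increase $g_B$. If $c>\mu(B)$, moving to $\mu(B)$ increases neither function. Both contradict the definition of $c$.

Otherwise $c=\max\{\alpha(A),\alpha(B)\}\le\mu(B)$. If $c<\mu(A)$, then neither $g_A$ nor $g_B$ is identically infinite. Since $\alpha(B)<\mu(A)\le\mu(B)$, both are finite at $\mu(A)$, a contradiction. ∎

Our algorithm uses nothing about $\mu$ beyond (2). Three examples show what this covers.

**Example 1 (Nonconvex likelihoods).** Estimating ordered Gaussian variances leads to $g_i(x)=y_i/x+\log x$ on $x>0$, with $y_i>0$. These losses are not convex, but they satisfy Assumption 1. Related classes of losses are studied in [11, 12].

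**Example 2 (Closure from signs).** Let $g_i(x)=w_ix$ on $[0,1]$. Then (1) is the minimum weight closure problem, and $\mu(B)$ reveals only whether $\sum_{i\in B}w_i<0$. The capacities of the usual cut formulation are hidden.

**Example 3 (Means without weights).** On five nodes, let $\mu(B)=1$ if $B$ contains $5$ and contains neither $\{1,2\}$ nor $\{3,4\}$. Let $\mu(B)=0$ otherwise. This is a Cauchy mean. It cannot be described by the signs of sums of node weights, because the sets $\{1,2,5\},\{3,4,5\}$ always have the same combined weight as $\{1,3,5\},\{2,4,5\}$.

In running times we follow [3] and charge $O(1)$ for pooling the losses of two disjoint stored sets and for evaluating $\mu$ on a stored set. For quadratic losses, a stored set is a pair of coefficients. Our bounds on the number of evaluations do not depend on this convention.

## 3. The pooling algorithm for arbitrary partial orders

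The algorithm keeps a nondecreasing *level* $t$. A nonempty set $B$ is *low* if $\mu(B)\le t$ and *high* otherwise. By (2), disjoint unions of low sets are low and disjoint unions of high sets are high. Consequently, removing a high subset from a low set leaves a nonempty low set.

It also keeps a set $W$ of *active* nodes and a rooted forest $F$ on $W$. Every edge of $F$ is an arc of the DAG, pointing either toward or away from the root. Let $T_v$ consist of $v$ and its descendants in $F$. A node is *held* if its parent is one of its predecessors. All other nodes, including the roots, are *free*.

**Algorithm 1.** Start with $W=V$, no edges, and $t=-\infty$. While $W\ne\emptyset$:

1. If $T_v$ is high for every free $v$, raise $t$ to $\min\{\mu(T_v):v\text{ free}\}$.
2. Choose a free $v$ such that $S=T_v$ is low and $T_u$ is high for every other free $u\in S$. *Detach* $S$ by deleting the edge from $v$ to its parent, if there is one.
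3. If some arc $(i,j)$ has $i\in W\setminus S$ and $j\in S$, choose one and *pool*: re-root $S$ at $j$ and make $j$ a child of $i$.
4. Otherwise *fix* $S$: set $x_u=t$ for all $u\in S$ and remove $S$ from $W$.

**Theorem 1.** *Let $\mathcal K$ be induced by any DAG, and let $\mu$ be any Cauchy mean.*

*(a) Every terminating run of Algorithm 1 returns the vector $\mathbf x\in\mathcal K$ given by*

$$x_v=\max_{U\ni v}\ \min_{L\ni v}\ \mu(U\cap L),\tag{3}$$

*where $U$ and $L$ range over the upper and lower subsets of $V$. If $\mu$ is the block fit of losses satisfying Assumption 1, then $\mathbf x$ is a global minimizer of (1).*

*(b) With the random rule of §4, the algorithm always terminates. In expectation it uses $O(p^2\log^2p)$ poolings, $O(p^2\log^4p)$ evaluations of $\mu$, and $O(mp+p^2\log^4p)$ time.*

*(c) With the deterministic rule of §4, it uses $O(p^2\log^3p)$ poolings, $O(p^2\log^5p)$ evaluations of $\mu$, and $O(p^3\log^3p)$ arithmetic operations.*

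On a rooted tree, the only arc that can enter $S$ ends at its root. No re-rooting occurs, and only roots are free. The algorithm takes an active block with the smallest fit and either pools it with its predecessor or fixes it. This is the minimum violator rule of [3, Theorem 1], which goes back to Thompson [13] for particular losses. Convex losses on trees with arbitrary arc directions are treated in [14, 15].

The moves of detaching, re-rooting and reattaching come from the closure algorithm of Lerchs and Grossmann [16] and from Hochbaum's pseudoflow algorithm [17]. Beines et al. [18] find parametric cuts by raising a level and repairing a tree. Those algorithms are analyzed through flows, and the analysis in [17] allows $O(mp)$ mergers, which is cubic for dense graphs. Our contributions are a correctness proof from (2) alone and the nearly quadratic bounds.

*Proof of Theorem 1(a).* Call $U\subseteq W$ *$F$-upper* if $i\in U$ implies $j\in U$ for every arc $(i,j)$ that is an edge of $F$. We claim that the following holds between iterations:

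$$\text{every nonempty $F$-upper set that contains no root is low.}\tag{4}$$

This is vacuous at the start, and raising $t$ preserves it. Let $F'$ be the forest after step 2. Since $v$ is free, the deleted arc, if any, starts at $v$. Thus an $F'$-upper set that omits $v$ is also $F$-upper. In particular, (4) still holds on $W\setminus S$. We show next that

$$\text{every nonempty $F'$-upper set $U\subseteq S$ is low.}\tag{5}$$

By splitting $U$ into components, we may assume that it is connected in $F'$. If $v\notin U$, then (4) applies. If $v\in U$, then $U$ is obtained from $S$ by removing disjoint subtrees $T_u$, where the parent of $u$ lies in $U$. Each such $u$ is free, since $U$ is $F'$-upper. So each $T_u$ is high by step 2, and $U$ is low.

After a pooling, a set that is upper for the new forest and contains no root splits into an $F'$-upper subset of $S$ and a root-free $F'$-upper subset of $W\setminus S$. Each part is empty or low. Hence both steps 3 and 4 restore (4).

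Let $t_1<\dots<t_k$ be the values of the output, and put $X_r=\{v:x_v=t_r\}$. A set is fixed only when it has no active predecessor outside itself, so $\mathbf x\in\mathcal K$. We claim that all nonempty upper subsets $U$ and lower subsets $L$ of $X_r$ satisfy

$$\mu(U)\le t_r\le\mu(L).\tag{6}$$

For the first inequality, intersect $U$ with each set fixed at level $t_r$ and apply (5).

For the second, consider the moment when the level is raised from some $t'$ to $t_r$. At that moment $W=X_r\cup\dots\cup X_k$, so $L$ is a lower subset of $W$. Let $L_0$ be a component of $L$ in $F$, and let $v$ be its node nearest the root. Then $v$ is free, since otherwise its parent would belong to $L$. Hence $\mu(T_v)\ge t_r$.

The set $T_v\setminus L_0$ is a disjoint union of subtrees $T_u$ with $u\notin L$ and the parent of $u$ in $L$. Each such $u$ is held, so (4) gives $\mu(T_u)\le t'<t_r$. If also $\mu(L_0)<t_r$, then (2) would give $\mu(T_v)<t_r$. Thus every component has $\mu(L_0)\ge t_r$, and (6) follows.

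Now let $v\in X_r$. For $U=X_r\cup\dots\cup X_k$ and every lower $L\ni v$, (2) and (6) give $\mu(U\cap L)\ge t_r$. For $L=X_1\cup\dots\cup X_r$ and every upper $U\ni v$, they give $\mu(U\cap L)\le t_r$. This proves (3).

Finally, suppose Assumption 1 holds, and restrict any $\mathbf y\in\mathcal K$ to $X_r$. If its largest value exceeds $t_r$, the nodes attaining that value form an upper subset $U$ of $X_r$. Lower them together until they reach $t_r$ or the next value. Since $\mu(U)\le t_r$, the cost does not increase. Repeat this, and treat values below $t_r$ symmetrically using $\mu(L)\ge t_r$. We obtain $g_{X_r}(t_r)\le\sum_{i\in X_r}g_i(y_i)$. Summing over $r$ proves optimality. ∎

Quasiconvexity cannot be dropped. Suppose $a<b<c$ and $g(b)>\max\{g(a),g(c)\}$, and say the smallest minimizer of $g$ lies below $b$; the other case is symmetric. On the chain $1\prec2$, let $g_1$ be $0$ at $b$ and $\infty$ elsewhere, and let $g_2=g$. Pooling returns $(b,b)$, while $(b,c)$ is better.

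Step 2 may undo an earlier pooling. In contrast, the theorem of [3] identifies, from the unconstrained minimizer alone, two nodes that can be pooled for good. The next theorem shows how far that stronger property extends. An order is *series–parallel* if it is built from single nodes by taking disjoint unions and by placing one order entirely below another.

**Theorem 2.** *The following are equivalent.*

*(i) For every $\mathbf z\notin\mathcal K$ there are distinct nodes $e,f$ such that, whenever the losses satisfy Assumption 1 and each $z_i$ minimizes $g_i$, some minimizer of (1) has $x_e=x_f$.*

*(ii) The order is series–parallel.*

*If (ii) fails, then (i) fails already for weighted squared losses.*

*Proof.* Assume (ii). The choice of pair follows Lawler's scheduling algorithm [19]. In a binary decomposition of the order, take a minimal part $P$ on which $\mathbf z$ is not isotonic. It consists of a part $P_1$ placed below a part $P_2$, and $\mathbf z$ is isotonic on each. Let $e$ be a maximal node of $P_1$ that maximizes $z$ on $P_1$, and let $f$ be a minimal node of $P_2$ that minimizes $z$ on $P_2$. Then $z_e>z_f$.

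Take a minimizer $\mathbf x$. Every node outside $P$ compares in the same way with all nodes of $P$. So isotonic changes on $P$ that stay within the range of $\mathbf x$ on $P$ are feasible. Let $r$ be the point of $[x_e,\max_{P_1}x]$ nearest to $z_e$. Set $x_e=r$ and truncate the other values on $P_1$ from above at $r$. Do the symmetric operation on $P_2$. Then move both $x_e$ and $x_f$ to the point of $[x_e,x_f]$ nearest to $z_e$. Every changed coordinate moves toward its own $z_i$ without passing it, so the cost does not increase. This proves (i).

If (ii) fails, the order contains an induced N [20]: nodes with $a\prec b$, $c\prec b$, $c\prec d$, whose other three pairs are incomparable. Choose one that minimizes the total size of the order intervals $[a,b]$, $[c,b]$ and $[c,d]$.

No node $s$ lies strictly between $a$ and $b$. Such a node could replace $b$ if $c\prec s$, and could replace $a$ otherwise. Symmetrically, no node lies strictly between $c$ and $d$. Hence the nodes strictly between $c$ and $b$ are incomparable with $a$ and $d$, and the set $R=\{a,d\}\cup[c,b]$ contains every node lying between two of its members.

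Put $(z_b,z_d,z_a,z_c)=(0,1,2,3)$. Give the rest of $R$ values in $(1,2)$. Give the nodes outside $R$ that lie above some node of $R$ values greater than $3$, and give all remaining nodes negative values. Within each of these three groups, choose the values distinct and isotonic. The only pairs that violate the order are $(a,b)$, $(c,d)$, $(c,b)$, and $(c,s)$, $(s,b)$ for $c\prec s\prec b$.

Suppose $z_u<z_l$ and $l\not\preceq u$. Then some isotonic vector agrees with $\mathbf z$ at $u$ and $l$. If $w_u=w_l$ is large enough and the other weights are $1$, the unique minimizer of $\sum_i w_i(x_i-z_i)^2$ on $\mathcal K$ therefore has $x_u<x_l$. It then has $x_e<x_f$ for all $e\preceq u$ and $f\succeq l$.

A pair that does not violate the order is separated by taking its own two nodes as $u$ and $l$. The five kinds of violating pair are separated by $(u,l)=(a,c),(b,d),(d,a),(d,s),(s,a)$, respectively. So no pair satisfies (i). ∎

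## 4. Nearly quadratic number of poolings

We first narrow the choice in step 3 with distance labels, as in [17]. Every node starts with label $d(v)=1$. After detaching $S$, we repeat the following search.

> Let $\ell$ be the smallest label in $S$. If $\ell>p$, fix $S$ and stop. For each $j\in S$ of label $\ell$, let $N(j)$ be the set of its active predecessors of label $\ell-1$. If some $N(j)$ is nonempty, take the smallest such $j$, pool along an arc $(i,j)$ with $i\in N(j)$, and stop. Otherwise increase by one every label in $S$ that equals $\ell$.

We call such a pooling an *$\ell$-pooling*. Note that $N(j)\cap S=\emptyset$. For a given $\ell$, a node is *open* while it is active and has label below $\ell$. Once *closed*, it stays closed.

**Lemma 2.** *The search correctly carries out steps 3 and 4, and no label exceeds $p+1$. At an $\ell$-pooling along $(i,j)$, the set $N(j)$ consists of all open predecessors of $j$. No further $\ell$-pooling uses an arc into $j$ until $i$ has closed.*

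*Proof.* We maintain three properties:

- $d(j)\le d(i)+1$ for every arc $(i,j)$ between active nodes;
- $d(u)\le d(v)\le d(u)+1$ whenever $u$ is the parent of $v$;
- every root outside the detached set $S$ has label $1$.

A label increase preserves the first property because the affected nodes have no active predecessor of label $\ell-1$. It preserves the second because all the smallest labels in the tree $S$ rise together. At a pooling, the path from the root of $S$ to $j$ has constant label $\ell$, so reversing it does no harm. The new edge has $d(j)=d(i)+1$.

By the last two properties, labels are at most $p$ between iterations, and labels in $W\setminus S$ are at most $p-1$. If an arc $(i,j)$ enters $S$ from an active node, then $d(j)\le p$ throughout the search, which must therefore end with a pooling. If there is no such arc, $\ell$ rises to $p+1$ and $S$ is fixed. The first property also gives the description of $N(j)$.

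After an $\ell$-pooling along $(i,j)$, the node $j$ is held by $i$. While $i$ is open we have $d(i)<d(j)$, so this edge is not reversed. It is not deleted either, because $j$ is not free. Any detached set containing $j$ thus contains $i$, and its smallest label is below $\ell$. ∎

Each arc is therefore used at most once for each $\ell\in\{2,\dots,p\}$. The algorithm terminates after at most $mp$ poolings, however $i\in N(j)$ is chosen.

To improve this bound, fix $\ell$ and number the $\ell$-poolings $s=1,\dots,M$. Let $(i_s,j_s)$ be the arc used by pooling $s$, and let $N_s$ be the set from which $i_s$ is chosen. Put $\lambda=\lceil\log_2p\rceil$ and $\varepsilon=1/(2\lambda)$, and define

$$u_s(i)=\frac{\mathbb 1[i\in N_s]}{|N_s|}-\mathbb 1[i=i_s],\qquad Y_s(i)=\prod_{r\le s}\bigl(1+\varepsilon u_r(i)\bigr),\qquad Y_0(i)=1.$$

The *random rule* draws $i_s$ uniformly from $N_s$. The *deterministic rule* takes $i_s\in N_s$ with the largest $Y_{s-1}(i)$.

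Random choice of the current arc is due to Cheriyan and Hagerup [21]. The underlying game is to reassign jobs $j$ when an adversary closes their machines $i$. The strategies of [22, 23] also move jobs away from machines that are still open, and such moves could destroy (4). Uniform reassignment when every job may use every machine is analyzed in [24]. We need a bound for arbitrary neighborhoods, with no voluntary moves, where the closing order may depend on our choices.

**Lemma 3.** *The random rule gives $\mathbb EM=O(p\log^2p)$. The deterministic rule gives $M=O(p\log^3p)$.*

*Proof.* Every node eventually closes. Let $D(i)\in\{1,\dots,p\}$ be the position of $i$ in the closing order, with ties broken arbitrarily. Let $c_s$ be the number of closed nodes at pooling $s$. Then $i$ is open at that time exactly when $D(i)>c_s$. Define

$$h_s(i)=\log_2\max\{D(i)-c_s,\,1\}.$$

This lies in $[0,\lambda]$ and is nonincreasing in $s$. We bound from both sides the quantity

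$$\Gamma=\sum_s\sum_iu_s(i)h_s(i),$$

which measures how much sooner the chosen predecessors close than the average available ones.

*Lower bound.* We have

$$M-\Gamma=\sum_s\sum_{i\in N_s}\frac{1-h_s(i)+h_s(i_s)}{|N_s|}.\tag{7}$$

Fix $j$, and let $i$ be the $k$-th last of its predecessors to close. Consider the poolings $s$ with $j_s=j$ and $i\in N_s$. All of them have $|N_s|\ge k$. For the last one, the numerator in (7) is at most $1+\lambda$.

For any other such $s$, let $s'$ be the next one. Lemma 2 gives $c_{s'}\ge D(i_s)$, so

$$0<D(i)-c_{s'}\le\bigl(D(i)-c_s\bigr)-\bigl(D(i_s)-c_s\bigr).$$

Hence $h_s(i)\ge h_s(i_s)$, and the numerator is at most $1$. It is positive only if $D(i_s)-c_s>\frac12(D(i)-c_s)$, and then $D(i)-c_{s'}<\frac12(D(i)-c_s)$. A nonincreasing quantity in $[1,p]$ can be halved at most $\lambda$ times. So the pair $(i,j)$ contributes at most $(2\lambda+1)/k$ to (7). Summing over $k$ and $j$ gives

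$$M-\Gamma\le p(2\lambda+1)(1+\ln p).\tag{8}$$

*Upper bound.* Let $Y^*(i)=\max_{0\le s\le M}Y_s(i)\ge1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, every $s$ satisfies

$$\sum_{r\le s}u_r(i)\le\Delta_i:=\varepsilon^{-1}\ln Y^*(i)+\varepsilon\sum_{r\le M}u_r(i)^2.$$

Summation by parts gives $\sum_su_s(i)h_s(i)\le\lambda\Delta_i$. Also $\sum_iu_s(i)^2=1-1/|N_s|\le1$. Therefore

$$\Gamma\le2\lambda^2\sum_i\ln Y^*(i)+M/2.$$

Together with (8), this shows that every run satisfies

$$M\le2p(2\lambda+1)(1+\ln p)+4\lambda^2\sum_i\ln Y^*(i).\tag{9}$$

Under the random rule, $u_s(i)$ has mean zero given the history before the draw. So $Y_s(i)$, kept constant after the last pooling, is a nonnegative martingale starting at $1$. The maximal inequality gives $\Pr[Y^*(i)\ge y]\le1/y$, and hence $\mathbb E\ln Y^*(i)\le1$.

Under the deterministic rule, pooling $s$ changes $\sum_iY(i)$ by $\varepsilon$ times the average minus the maximum of $Y_{s-1}$ over $N_s$. The sum never increases, so $Y^*(i)\le p$. Both claims now follow from (9). ∎

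Summing over $\ell$ proves the bounds on the number of poolings in Theorem 1.

## 5. Implementation in polylogarithmic time per pooling

One pooling can change $\Omega(p)$ of the sets $T_v$, so we cannot afford to refit them all. We instead run a kinetic tournament [25] inside a top tree, arranged so that every comparison is a single evaluation of $\mu$.

We recall the definitions from [26]. A tree has at most two *exposed* nodes. The *boundary* of a connected subgraph consists of its nodes that are exposed or meet an edge outside it. A *cluster* is a connected subgraph with at least one edge and at most two boundary nodes. A *top tree* is a binary hierarchy of clusters whose leaves are the edges and whose root is the whole tree. Each parent is the union of its two children, which share one node.

By [26, Theorem 1], top trees of height $O(\log p)$ can be maintained under link, cut and expose operations. Each operation takes $O(\log p)$ time and destroys and creates $O(\log p)$ clusters. The other clusters keep their edges, boundaries and descendants.

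**Lemma 4.** *In a run with $Q$ poolings, steps 1 and 2 can be carried out with $O((Q+p)\log^2p)$ time and evaluations of $\mu$ in total.*

*Proof.* Join the roots of $F$ to a dummy node $0$, and maintain a top tree with $0$ exposed. Let $I(C)$ be the set of non-boundary nodes of a cluster $C$.

A *view* $(C,a)$ is the cluster $C$ rooted at a boundary node $a$. We keep all views, except that a cluster containing $0$ is viewed only from $0$. An edge is *free* in a view if its child end is a predecessor of its parent end, or if its parent end is $0$. If $C$ has a second boundary node $b$, its *path* is the path from $a$ to $b$.

*Winners.* Let $e$ and $f$ be free edges of the path, with $e$ nearer to $a$. Let $Z(e,f)$ be the set of nodes beyond $e$ but not beyond $f$. It is a nonempty subset of $I(C)$. Say that $e$ *beats* $f$ if $Z(e,f)$ is low, and that $f$ beats $e$ otherwise.

For three edges $e,f,h$ in this order, $Z(e,h)$ is the disjoint union of $Z(e,f)$ and $Z(f,h)$. By (2), the relation has no 3-cycle. So if the path has a free edge, a unique *winner* beats all the others.

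Suppose the view is part of a larger rooted tree. Let $X$ consist of $b$ and the nodes beyond $b$ outside $C$. The subtree $T_e$ beyond a path edge $e$ is the union of $X$ and the part of $I(C)$ beyond $e$. We claim that

$$\text{some free path edge has a low subtree if and only if the winner has.}\tag{10}$$

Indeed, suppose $e$ beats $f$ and $T_f$ is low. Then $T_e$ arises from $T_f$ by adding a low set or removing a high set, so it is low.

*Stored data.* Each view stores the set $I(C)$, its winner if any, and the parts of $I(C)$ before and beyond the winner. It also stores a bit saying whether some free edge off the path has a low subtree. When $C$ has one boundary node, all its edges count as off the path.

For a single edge these data need at most one *test* of whether a set is low. Otherwise let the children be $A\ni a$ and $B$, with common node $c$. View $A$ from $a$ and $B$ from $c$. The bit of $C$ is set if either child's bit is set, and there are three cases.

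1. *$c$ is a boundary node of $C$.* At most one child has a path, and $C$ inherits that path and its winner. No test is needed.
2. *$c\in I(C)$ and $B$ has a path.* The two paths are concatenated. If both have winners, say $e$ and $f$, we test $Z(e,f)$.
3. *$c\in I(C)$ and $B$ has no path.* Then $C$ has no path. If $A$ has a winner $e$, we test $T_e$, taking $X=\{c\}\cup I(B)$, and set the bit if it is low. This is correct by (10).

Every set needed is a disjoint union of $O(1)$ stored sets and single nodes of $V$. So a view is computed from its children in $O(1)$ time. After each iteration we expose $0$ again and compute the views of the new clusters. The level does not change while $S$ is detached, so the other clusters remain correct. There are at most $Q+p$ iterations, and hence $O((Q+p)\log p)$ clusters are ever created.

*Step 2.* The root bit is set exactly when some free node has a low subtree. In that case, descend through views whose bit is set until reaching one with no such child. If this view is a single edge, its subtree is a singleton and serves as $S$.

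Otherwise we are in case 3. We find the last free edge $e$ on the path of $A$ with $T_e$ low. To do so, descend in $A$ along clusters that make up its path, updating $X$ by $O(1)$ unions at each step. Whenever the path splits in two, use (10) to test whether the far half contains such an edge. Enter the far half if it does, and the near half otherwise.

This costs $O(\log p)$. Every free edge inside $T_e$ is either later on the path or covered by the clear bits of $A$ and $B$. So $S=T_e$ is a valid choice.

*Step 1.* If a view's test set is high, call its $\mu$-value an *alarm*. Each cluster stores the smallest alarm among its own views and those of its descendants. Suppose the root bit is clear, and let $t'$ be the smallest alarm. By induction from the leaves, all stored data remain correct at every level in $[t,t')$. Thus no free node has $\mu(T_v)<t'$. The same argument shows that an alarm exists, since every set is low at a large enough level.

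Set $t=t'$ and recompute, from the bottom up, the clusters whose stored alarm is $t'$. Repeat until the root bit is set. This stops exactly at the level required by step 1.

Every recomputed cluster equals, or is an ancestor of, a recomputed cluster with no recomputed child. In the latter, some view tests the same set as before, and the outcome changes from high to low. We charge $O(\log p)$ work to that view.

A view is charged at most once, because the outcome of its test is monotone in $t$:

- For a single edge, the test set is fixed.
- In case 2, the outcome is low exactly when some free path edge $e$ of $A$ has $Z(e,f)$ low for all free path edges $f$ of $B$.
- In case 3, it is low exactly when some free path edge of $A$ has a low subtree.

Since $O((Q+p)\log p)$ views are ever created, the bound follows. ∎

*Proof of Theorem 1(b) and (c).* Lemmas 2–4 give termination and the bounds on poolings and evaluations. It remains to implement the search of §4, which never evaluates $\mu$.

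Whenever a node $j$ receives a label, give it a fresh list of its predecessors. To draw from $N(j)$, sample uniformly from the list and delete closed entries until an open one appears. The result is uniform on $N(j)$. If the list becomes empty, mark $j$. The mark is valid until $j$ is relabeled, because $N(j)$ can only shrink. The lists cost $O((m+p)p+Q)$ time in total.

A second top tree maintains, for each tree of the forest, the lexicographically smallest key (label, mark, index), with unmarked nodes first. A key is changed in $O(\log p)$ time by exposing its node. If the node with the smallest key in $S$ is unmarked, we try to draw from its list. If it is marked, then all nodes of that label in $S$ are marked, and we relabel and unmark them one at a time.

There are $O(p^2)$ key changes. The total time is therefore

$$O\bigl(mp+p^2\log p+(Q+p)\log^2p\bigr),$$

which proves (b). The deterministic rule needs $O(p)$ further operations per pooling to scan $N(j)$ and update $Y$. This proves (c). ∎

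## 6. Conclusion

Comparisons between block fits suffice for exact isotonic regression on every partial order, and a nearly quadratic number of fits is enough. The algorithm reduces to GPAV on rooted trees and applies to every Cauchy mean. Beyond series–parallel orders, poolings based on the unconstrained minimizer must sometimes be undone, and a random choice of predecessor limits how often this happens. We do not know whether a subquadratic number of block fits suffices for all DAGs.
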